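# Near-Optimal Convergence Rates for Iterative Markovian Fitting on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Markovian Fitting (IMF) computes Schrödinger bridges by repeated bridge matching. Its tree-structured version, TreeIMF, also computes entropic Wasserstein barycentres. Howard, Potaptchik and Deligiannidis proved that TreeIMF converges under regularity assumptions, without a rate. We prove explicit, dimension-free rates on every tree and at every noise level. For bounded marginals, $O(1+N\beta^2e^{8\beta})$ iterations reduce the KL error by any fixed factor, where $N$ measures the size of the tree and $\beta$ is a local signal-to-noise ratio. For large $\beta$, as many as $e^{c_0\beta}N^{1-e^{-c_0\beta}}$ iterations can be necessary, so the linear dependence on $N$ is nearly optimal. For barycentres we obtain a rate independent of the number of marginals and of their weights. Finally, TreeIMF converges from every initial coupling whenever the marginals have second moments, and its worst-case error under a $p$-th moment bound has exact order $(\log n)^{1-p/2}$.

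## 1 Introduction

The Schrödinger Bridge (SB) problem asks for the process closest to Brownian motion that has prescribed marginals. It is a dynamic form of entropic optimal transport (Léonard, 2014). Indexing the process by a tree, with marginals prescribed at some of the vertices, gives a multi-marginal problem that includes entropic barycentres (Haasler et al., 2021; Noble et al., 2023).

IMF (Shi et al., 2023; Peluchetti, 2023) solves the SB problem by alternating a Markovian and a reciprocal projection. Howard et al. (2025) extended it to trees. Their main result, Theorem 3.5, states that the iterates converge in KL divergence. It assumes marginals with finite entropy and second moments, and regularity conditions along each edge. The proof is by compactness and gives no rate.

Rates have since been obtained on a single edge, for finite state spaces (Sokolov and Korotin, 2025) and for strongly or weakly log-concave marginals with a long time horizon (Gentiloni Silveri et al., 2025). Trees raise a further question. Each edge is fitted separately, the laws at unobserved vertices keep changing, and the oscillation of the cost grows with the tree. The number of iterations could therefore be exponential in the size of the tree.

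**Contributions.** We show that it is at most linear.

- For bounded marginals, TreeIMF contracts the KL error at every noise level, with an iteration count linear in the size of the tree (Theorem 3.3(a)). A lower bound nearly matches this (Theorem 4.1).
- Second moments alone give convergence from any initial coupling, with an explicit error bound in terms of the tails (Theorem 3.3(b)). The resulting rate under moment bounds is optimal (Theorem 4.2).
- For barycentres of measures supported in a ball of radius $R$, each iteration multiplies the error by at most $1-e^{-3R^2/(2\sigma^2)}$, however many measures there are (Theorem 3.5).

*Table 1: Convergence guarantees for IMF.*

| | Tree | Marginals | Noise | Rate |
|---|---|---|---|---|
| Howard et al. (2025) | any | regularity conditions | any | none |
| Sokolov and Korotin (2025) | one edge, discrete time | finite state space | any | geometric |
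| Gentiloni Silveri et al. (2025) | one edge | strongly or weakly log-concave | large | geometric |
| Theorem 3.3(a) | any | bounded | any | geometric |
| Theorem 3.3(b) | any | second moments | any | set by the tails |

## 2 Background

### 2.1 Tree-structured Schrödinger bridges

Let $\mathcal T=(\mathcal V,\mathcal E)$ be a finite tree with at least one edge and with edge lengths $T^e>0$. Fix a noise level $\sigma>0$. On a nonempty set $\mathcal S\subset\mathcal V$ of *observed* vertices we prescribe probability measures $\mu_i$ on $\mathbb R^d$ with finite second moments. The vertices in $\mathcal U=\mathcal V\setminus\mathcal S$ are *hidden*.

We insert a hidden midpoint in each edge that joins two observed vertices. This changes neither the problem nor the algorithm (Appendix B.2). From now on, **every edge has a hidden endpoint**.

Write a configuration as $y=(x,z)$, with $x$ observed and $z$ hidden, and set
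$$
w_e=\frac1{\sigma^2T^e},\qquad D(y)=\frac12\sum_{e=uv}w_e|y_u-y_v|^2,\qquad c(x)=\min_zD(x,z).
$$
Given $X_{\mathcal S}=x$, the reference bridge $\mathbb Q_{\cdot|\mathcal S}$ draws the hidden values from the density $q(z|x)\propto e^{-D(x,z)}$. It then fills the edges with independent Brownian bridges of volatility $\sigma$. The density $q(\cdot|x)$ is Gaussian, with a fixed covariance $\Sigma\otimes I_d$ and with means given by harmonic extension:
$$
m_v(x)=\sum_{i\in\mathcal S}H_{vi}x_i,\qquad H_{vi}\ge0,\qquad \sum_iH_{vi}=1 .
$$

Let $\mu=\bigotimes_i\mu_i$. The TreeSB solution is $\mathbb P^*=\pi^*\mathbb Q_{\cdot|\mathcal S}$, where $\pi^*$ minimises
$$
\mathcal F(\pi)=\int c\,d\pi+\mathrm{KL}(\pi\|\mu)
$$
over couplings of the $\mu_i$. When the $\mu_i$ have finite differential entropy, $\mathcal F$ differs by a constant from the objective $\mathrm{KL}(\pi\|\mathbb Q_{\mathcal S})$ of Howard et al. (2025). The present form also allows singular marginals. We record a standard fact.

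**Proposition 2.1 (Form of the solution).** *There is a unique minimiser, and $\pi^*=e^{\sum_if_i(x_i)-c(x)}\mu$ with $f_i\in L^1(\mu_i)$. Hence $\mathcal F(\pi^*)=\sum_i\int f_i\,d\mu_i$, and $\mathrm{KL}(\pi\|\pi^*)=\mathcal F(\pi)-\mathcal F(\pi^*)$ for every coupling $\pi$.*

### 2.2 Iterative Markovian Fitting

Let $\Pi=\pi\mathbb Q_{\cdot|\mathcal S}$ and orient the edges away from a root. On an edge of length $T$, consider
$$
dX_t=b_t(X_t)\,dt+\sigma\,dB_t,\qquad b_t(y)=\frac{\mathbb E_\Pi[X_T\mid X_t=y]-y}{T-t}.\tag{1}
$$

**Proposition 2.2 (Markovian projection).** *Equation (1) has exactly one weak solution with the same time marginals as $\Pi$, and this solution is Markov.*

Composing these solutions along the tree defines $\operatorname{proj}_{\mathcal M}(\Pi)$. Under the assumptions of Howard et al. (2025), this is their projection. Starting from any coupling $\pi^0$ of the $\mu_i$, TreeIMF sets
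$$
\Pi^n=\pi^n\mathbb Q_{\cdot|\mathcal S},\qquad \mathbb M^{n+1}=\operatorname{proj}_{\mathcal M}(\Pi^n),\qquad \pi^{n+1}=\mathbb M^{n+1}_{\mathcal S}.
$$
The root may change between iterations. We measure the error by
$$
K_n=\mathrm{KL}(\Pi^n\|\mathbb P^*)=\mathrm{KL}(\pi^n\|\pi^*).
$$

## 3 Convergence rates for tree-structured costs

We first reduce one iteration to an inequality for the law of the vertex values. We then state this inequality and the rates it implies. All proofs are in Appendix B.

### 3.1 An entropy inequality on the tree

**Definition 3.1 (Block size, local precision).** *A block is a connected component of $\mathcal U$ together with its incident edges and their endpoints. Let $N$ be the largest number of edges in a block. Set $\kappa_v=1/\Sigma_{vv}$ and $\kappa=\max_{v\in\mathcal U}\kappa_v$. For $R>0$, set*
$$
\beta=\kappa R^2,\qquad \gamma(R)=\frac1{2+24N\beta^2e^{8\beta}}.
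$$

We have $N\le|\mathcal E|$ and $\kappa_v\le\sum_{e\ni v}w_e$. Thus $\beta$ stays bounded as the tree grows, provided the degrees are bounded above and the edge lengths are bounded below.

**Definition 3.2 (Tree approximation).** *For $\Pi=\pi\mathbb Q_{\cdot|\mathcal S}$, let $\widehat\Pi$ be the law on the vertices that is Markov along $\mathcal T$ and agrees with $\Pi$ on each pair of adjacent vertices. With $\pi^*$ and $\mathbb P^*$ the solution for the marginals of $\pi$, set*
$$
K(\pi)=\mathrm{KL}(\pi\|\pi^*),\qquad \Delta(\pi)=\mathrm{KL}(\Pi_{\mathcal V}\|\widehat\Pi),\qquad \Gamma(\pi)=\mathrm{KL}(\widehat\Pi\|\mathbb P^*_{\mathcal V}).
$$

**Lemma 3.1 (Reduction to the vertices).** *We have $K=\Delta+\Gamma$, and*
$$
K_{n+1}\le\mathrm{KL}(\mathbb M^{n+1}\|\mathbb P^*)\le\Gamma(\pi^n).
$$

Each iteration therefore gains at least $\Delta$, which measures how far the current process is from being Markov. Our central estimate shows that this is a definite fraction of the whole error.

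**Theorem 3.2 (Entropy inequality).** *If every $\mu_i$ is supported in $\{|x|\le R\}$ and $K(\pi)<\infty$, then $\Delta(\pi)\ge\gamma(R)K(\pi)$.*

The cost $c$ can oscillate by an amount of order $N\beta$, so changing measure on a whole block would lose a factor exponential in $N$. We instead write $\Gamma$'s upper bound as a sum of gradient terms, each involving a single edge, and change measure on that edge only. The squared gradient terms are bounded by conditional mutual informations, whose sum over the entire tree is at most $3\Delta$.

### 3.2 Convergence of TreeIMF

Define
$$
\tau(R)=\sum_{i\in\mathcal S}\int_{|x|>R}|x|^2\,d\mu_i,\qquad \Lambda=\sum_{e}w_e,\qquad C_{\mathcal T}=3|\mathcal E|\kappa+|\mathcal S|\Lambda .
$$

**Theorem 3.3 (Convergence rate of TreeIMF).** *Let the tree, the dimension, the noise level and the initial coupling be arbitrary.*

*(a) If every $\mu_i$ is supported in $\{|x|\le R\}$, then for all $n\ge0$,*
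$$
K_{n+1}\le\mathrm{KL}(\mathbb M^{n+1}\|\mathbb P^*)\le\Big(1-\frac1{2+24N\beta^2e^{8\beta}}\Big)K_n .
$$

*(b) If the $\mu_i$ have finite second moments, then for all $n\ge0$ and $R>0$,*
$$
K_{n+1}\le\mathrm{KL}(\mathbb M^{n+1}\|\mathbb P^*)\le C_{\mathcal T}\Big[(1-\gamma(R))^n\,\tau(0)+\tau(R)\Big].
$$
*In particular, $\Pi^n$ and $\mathbb M^n$ converge to $\mathbb P^*$ in KL divergence, and $\mathbb P^*$ is the only fixed point with the prescribed marginals.*

Part (b) shows that $K_1$ is finite even when $K_0=\infty$. This covers initialisation at an unregularised transport plan.

**Corollary 3.4 (Rates from tails).** *Fix $\mathcal T$ and $\sigma$.*

1. *If $\int|x|^p\,d\mu_i\le M$ for all $i$ and some $p>2$, then $K_n\le C(\log n)^{1-p/2}$ for $n\ge2$, where $C=C(\mathcal T,\sigma,p,M)$.*
2. *If $\int e^{a|x|^2}d\mu_i<\infty$ for all $i$, then $K_n=O(n^{-r})$ for every $r<a/(8\kappa)$.*

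### 3.3 Wasserstein barycentres

The entropic barycentre of $\mu_1,\dots,\mu_\ell$, with positive weights $\lambda_i$ summing to one, corresponds to a star with a hidden centre and edge lengths $1/\lambda_i$ (Noble et al., 2023). Here $\kappa=\sigma^{-2}$ and $N=\ell$. A different argument removes the dependence on $\ell$.

**Theorem 3.5 (Rate for barycentres).** *For this star, Theorems 3.2 and 3.3 hold with $\gamma(R)$ replaced by $e^{-3R^2/(2\sigma^2)}$. In particular, for marginals supported in $\{|x|\le R\}$,*
$$
K_{n+1}\le\big(1-e^{-3R^2/(2\sigma^2)}\big)K_n .
$$

By data processing, $K_n$ also bounds the KL error of the law at the centre, which is the current estimate of the barycentre.

## 4 Lower bounds

Both results in this section concern the exact, continuous-time TreeIMF iteration.

**Theorem 4.1 (Dependence on the tree).** *There are absolute constants $c_0,\beta_0>0$ with the following property. Let $\beta\ge\beta_0$ and $N=3\cdot2^{k+1}-4$ with $k\ge0$. There is a problem in $\mathbb R^2$ with bounded marginals and parameters $N,\beta$, on a tree of maximum degree at most five, and an initial coupling with $0<K_0<\infty$, such that*
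$$
K_n\ge K_0/56\qquad\text{for all }n\le e^{c_0\beta}\,N^{1-e^{-c_0\beta}}.
$$

Thus the denominator in Theorem 3.3(a) cannot be replaced by $C(\beta)N^{\alpha}$ for any fixed $\alpha<1$, and it must grow exponentially in $\beta$. The case $k=0$ is a star, so Theorem 3.5 must also have exponential dependence on $R^2/\sigma^2$.

**Theorem 4.2 (Dependence on the tails).** *Consider a single edge with $\sigma^2T=1$. Let $n$ be sufficiently large and let $n^{-1/3}\le\epsilon\le1/4$. There are marginals $\mu_i=(1-\epsilon)\delta_0+\epsilon\delta_{a_i}$ on $\mathbb R^2$, with $|a_1|^2=|a_2|^2=32\log n$, such that IMF started from $\mu_1\otimes\mu_2$ satisfies*
$$
K_n\ge\tfrac12\epsilon\log n=\tfrac1{128}\,\tau\big(5\sqrt{\log n}\big).
$$

The choice $\epsilon=(32\log n)^{-p/2}$ makes both $p$-th moments equal to one. The worst-case rate in Corollary 3.4(1) is therefore exactly of order $(\log n)^{1-p/2}$, and a second moment bound alone gives no uniform rate.

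The choice $\epsilon=n^{-32a}$ with $0<a\le1/96$ gives $\int e^{a|x|^2}d\mu_i\le2$ and $K_n\ge n^{-32a}$. Over this class the worst-case rate is therefore polynomial, with an exponent of order $a$.

## 5 Discussion

**Related work.** Besides the results in Table 1, Kholkin et al. (2024) study a bidirectional variant of IMF on one edge. They prove geometric convergence in certain Gaussian cases and weak convergence for bounded marginals. Park and Lee (2025) give asymptotic convergence with several prescribed marginals on an interval. We know of no earlier rate for TreeIMF with hidden branching vertices.

Several of our tools are classical. The identity $K=\Delta+\Gamma$ is the decomposition of Chow and Liu (1968), and on a path $\widehat\Pi$ is the discrete Markovian projection of Gushchin et al. (2024). The monotonicity in Lemma B.1 is due to Shi et al. (2023) and Peluchetti (2023); we reprove it to remove their regularity assumptions. Theorem 3.5 uses the perturbation argument of Holley and Stroock (1987). It also follows an entropy along random exponential tilts, in the spirit of stochastic localisation (Chen and Eldan, 2022). Theorem 4.1 exploits the long-range correlations of the Ising model on a tree (Evans et al., 2000).

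**Limitations.** We treat exact projections and a Brownian reference. The lower bounds are worst-case statements with atomic marginals, and the example in Theorem 4.2 depends on $n$. For unbounded log-concave marginals on one edge at large noise, the geometric rate of Gentiloni Silveri et al. (2025) is stronger than Corollary 3.4.

**Conclusion and future work.** For bounded marginals, the iteration count of TreeIMF is exponential in a local parameter and at most linear in the size of the tree. Natural next questions are whether the dependence on $N$ disappears for small $\beta$, and which unbounded marginals give geometric convergence on a branching tree.

# Appendix

Appendix A fixes notation and recalls two facts from information theory. Appendix B proves the preliminary results, then the entropy inequalities, the convergence rates and the lower bounds.

## A Notation

Expectations and mutual informations $I(\cdot\,;\cdot)$ refer to $\Pi=\pi\mathbb Q_{\cdot|\mathcal S}$ unless stated otherwise. The total correlation of a joint law is $\mathrm{TC}(\nu)=\mathrm{KL}(\nu\|\bigotimes_i\nu_i)$. We write $u\sim v$ for adjacency, $\|x\|=\max_i|x_i|$, and $\omega=\mu(dx)\,dz$.

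Let $q_v(\cdot|x)$ be the marginal of $q(\cdot|x)$ at a hidden vertex $v$, and let $q_e(\cdot|x)$ be its marginal on the hidden endpoints of $e$. Set
$$
p_v=\int q_v(\cdot|x)\,\pi(dx),\qquad p_e=\int q_e(\cdot|x)\,\pi(dx\mid x_{e\cap\mathcal S}).
$$
There is no conditioning when both endpoints are hidden. The factorisation of Markov laws on a forest gives
$$
\frac{d\widehat\Pi}{d\omega}=\frac{\prod_ep_e}{\prod_{v\in\mathcal U}p_v^{\deg v-1}},\qquad q=\frac{\prod_eq_e}{\prod_{v\in\mathcal U}q_v^{\deg v-1}}.\tag{2}
$$

For every law $\nu$ on the vertices that is Markov along $\mathcal T$, the Chow–Liu identity holds in $[0,\infty]$:
$$
\mathrm{KL}(\Pi_{\mathcal V}\|\nu)=\Delta(\pi)+\mathrm{KL}(\widehat\Pi\|\nu).\tag{3}
$$
To see this, apply the chain rule with parents ordered before children. The term of a vertex $v$ with parent $u$ splits as $I(X_v;X_{<v}|X_u)+\mathbb E\,\mathrm{KL}(\Pi_{v|u}\|\nu_{v|u})$.

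If $Y$ is a function of $X_A$ with $|Y|\le r$, then Pinsker's inequality gives
$$
\mathbb E\big|\mathbb E[Y|X_u,X_v]-\mathbb E[Y|X_v]\big|^2\le2r^2I(X_u;X_A|X_v).\tag{4}
$$
The same bound holds with $X_v$ omitted throughout.

## B Proofs

### B.1 Existence and form of the TreeSB solution

*Proof of Proposition 2.1.* Up to a constant, $\mathcal F=\mathrm{KL}(\cdot\|\rho)$ with $\rho\propto e^{-c}\mu$. The couplings form a convex set, closed in total variation, and $\mathrm{KL}(\mu\|\rho)<\infty$. Theorems 2.1, 2.2 and 3.1 of Csiszár (1975) give the following:

- There is a unique minimiser $\pi^*$.
- Every coupling satisfies $\mathrm{KL}(\pi\|\pi^*)\le\mathrm{KL}(\pi\|\rho)$.
- Outside a set that is null for all couplings with $\mathrm{KL}(\pi\|\rho)<\infty$, we have $d\pi^*/d\rho=e^g$, where $g$ is an $L^1(\pi^*)$ limit of sums $\sum_ig_i(x_i)$.

Since $\mu$ is such a coupling, $\pi^*$ is equivalent to $\mu$. Sums of one-variable functions satisfy
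$$
g(x)=\sum_ig(x_i,x'_{-i})-(|\mathcal S|-1)g(x').
$$
Passing to an almost everywhere convergent subsequence, this identity holds for our $g$ at $\mu\otimes\mu$-almost every $(x,x')$. Fixing a suitable $x'$ gives the stated form of $\pi^*$. Since $\mathrm{KL}(\mu\|\pi^*)<\infty$ and $c\in L^1(\mu)$, we have $\sum_if_i\in L^1(\mu)$. By Fubini's theorem, each $f_i$ is integrable. ∎

### B.2 Properties of the projections

*Proof of Proposition 2.2.* Given the endpoints, $X_t$ is a nondegenerate Gaussian for $0<t<T$. Bayes' formula then shows that $b$ and $\nabla_yb$ are continuous on $(0,T)\times\mathbb R^d$.

In the filtration enlarged by $X_T$, the process has drift $(X_T-X_t)/(T-t)$ under $\Pi$. The expected norm of this drift is $O(1+(T-t)^{-1/2})$. Hence the marginals $\Pi_t$ solve the Fokker–Planck equation of (1), and $\int_0^T\mathbb E|b_t(X_t)|\,dt<\infty$.

The superposition principle (Trevisan, 2016, Theorem 2.5) states that a narrowly continuous probability solution of a Fokker–Planck equation, with coefficients integrable against it, is the marginal flow of a solution of the martingale problem. This gives existence.

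On each $[s,t]\subset(0,T)$ the drift is locally Lipschitz, so the solution is Markov and is determined by $\Pi_s$. Continuity of the paths extends both conclusions to $[0,T]$. ∎

The drift (1) also equals $(\mathbb E[X_s|X_t=y]-y)/(s-t)$ for every $s\in(t,T]$. By uniqueness and the Markov property, inserting a midpoint does not change the projection. It does not change $c$ or $\mathbb Q_{\cdot|\mathcal S}$ either.

Call a probability measure $\mathbb G$ on paths *Gibbs* if it has finite second moments, has Brownian bridges on the edges given the vertices, and satisfies $\mathbb G_{\mathcal V}=e^{\sum_v\phi_v(y_v)-D(y)}\omega$ for some functions $\phi_v$. Such a measure factorises along the tree. On each edge its endpoint law is a product measure times the heat kernel, so its restriction to that edge is Markov. By Proposition 2.1, $\mathbb P^*$ is Gibbs.

**Lemma B.1 (Compare to Shi et al., 2023, Lemma 6).** *If $\mathbb M=\operatorname{proj}_{\mathcal M}(\Pi)$ and $\mathbb G$ is Gibbs, then*
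$$
\mathrm{KL}(\mathbb M\|\mathbb G)\le\mathrm{KL}(\widehat\Pi\|\mathbb G_{\mathcal V})\le\mathrm{KL}(\Pi_{\mathcal V}\|\mathbb G_{\mathcal V}).
$$

*Proof.* The second inequality follows from (3). For the first, assume that the middle term is finite and restrict all processes to one edge $e=(u,v)$. There $\Pi\ll\mathbb G$.

Since $\mathbb G$ is a Markov mixture of bridges, it solves (1) with its own drift $b'$. For $0<s<t<T$, put
$$
J=\mathrm{KL}(\Pi_s\|\mathbb G_s)+\frac1{2\sigma^2}\int_s^t\mathbb E|b_r(X_r)-b'_r(X_r)|^2\,dr .
$$
Apply Girsanov's theorem up to the exit time from a ball, where both drifts are bounded, and let the radius tend to infinity. Since $\mathbb M_r=\Pi_r$, this gives $\mathrm{KL}(\mathbb M_{[s,t]}\|\mathbb G_{[s,t]})\le J$.

Next, for a bounded function $\varphi$ and a continuous, compactly supported vector field $h$, set
$$
\Xi=\varphi(X_s)+\frac1{\sigma^2}\int_s^th_r(X_r)\cdot\big(dX_r-b'_r(X_r)\,dr\big)-\frac1{2\sigma^2}\int_s^t|h_r(X_r)|^2dr .
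$$
Then $\mathbb E_{\mathbb G}e^\Xi=\mathbb E_{\mathbb G}e^{\varphi(X_s)}$. The variational formula for relative entropy gives
$$
\mathrm{KL}(\Pi_{[s,t]}\|\mathbb G_{[s,t]})\ge\mathbb E\varphi(X_s)-\log\mathbb E_{\mathbb G}e^{\varphi(X_s)}+\frac1{\sigma^2}\int_s^t\mathbb E\Big[h_r\cdot(b_r-b'_r)-\tfrac12|h_r|^2\Big]dr.
$$
The supremum of the right side over $\varphi$ and $h$ is $J$. Letting $s\downarrow0$ and $t\uparrow T$, we obtain
$$
\mathrm{KL}(\mathbb M^e\|\mathbb G^e)\le\mathrm{KL}(\Pi^e\|\mathbb G^e)=\mathrm{KL}(\Pi_{uv}\|\mathbb G_{uv}).
$$
Subtract $\mathrm{KL}(\Pi_u\|\mathbb G_u)$, sum over the edges, and add the divergence at the root. By the chain rule, this is the first inequality. ∎

*Proof of Lemma 3.1.* Take $\nu=\mathbb P^*_{\mathcal V}$ in (3) and $\mathbb G=\mathbb P^*$ in Lemma B.1, and use data processing. ∎

### B.3 The entropy inequality on a general tree

In this section the marginals are supported in $\{|x|\le R\}$ and $K=K(\pi)<\infty$. Define
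$$
G=\log\frac{d\widehat\Pi}{d\omega}+D=\sum_e\log p_e-\sum_{v\in\mathcal U}(\deg v-1)\log p_v+D .
$$
Each $p_e$ and $p_v$ is a Gaussian mixture with bounded means. Thus $G$ is smooth in $z$ and $|G|\le C(1+|z|^2)$.

An *arc* is an ordered pair $(u,v)$ with $u\sim v$ and $v\in\mathcal U$. Let $\mathcal S_{uv}$ be the set of observed vertices on the side of $v$ when the edge $uv$ is deleted. Set
$$
k_{uv}=\kappa_v\sum_{i\in\mathcal S_{uv}}H_{vi}\le\kappa,\qquad Y_{uv}(x)=\kappa_v\sum_{i\in\mathcal S_{uv}}H_{vi}x_i,
$$
$$
a_{uv}(y_u,y_v)=\mathbb E[Y_{uv}\mid X_u=y_u,X_v=y_v]-\mathbb E[Y_{uv}\mid X_v=y_v].
$$
The conditional expectations are defined by Bayes' formula. Note that $|Y_{uv}(x)|\le k_{uv}\|x\|$, so $a_{uv}$ is bounded.

**Lemma B.2 (Local gradient formula).** *For every arc $(u,v)$, with $e=uv$,*
$$
\nabla_v\log q_e=w_e(y_u-y_v)+Y_{uv}(x)-k_{uv}y_v.\tag{5}
$$
*Moreover, $\nabla_vG=\sum_{u\sim v}a_{uv}$ for every $v\in\mathcal U$.*

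*Proof.* We use that the score of a marginal density is the conditional expectation of the full score. Here the full score is $\nabla_v\log q=\sum_{u\sim v}w_{uv}(y_u-y_v)$.

Given $X_{\mathcal S}$ and $X_v$, the branches at $v$ are independent. The conditional mean of a neighbour $X_u$ is a fixed convex combination of $X_v$ and the observed values in the branch of $u$. So there are constants $\zeta_i$ with
$$
w_{uv}\big(\mathbb E[X_u|X_{\mathcal S},X_v]-X_v\big)=\sum_{i\in\mathcal S\setminus\mathcal S_{uv}}\zeta_i(X_i-X_v).
$$
The sum over $u$ must equal $\nabla\log q_v=\kappa_v(m_v(x)-y_v)$ for all $x$ and $y_v$. Hence $\zeta_i=\kappa_vH_{vi}$. Conditioning also on one neighbour $X_u$ changes only the term of $u$, which gives (5).

Averaging (5) over the observed values gives
$$
\nabla_v\log p_e=w_e(y_u-y_v)+\mathbb E[Y_{uv}|y_u,y_v]-k_{uv}y_v .
$$
Each observed vertex lies in $\mathcal S_{uv}$ for exactly $\deg v-1$ neighbours $u$. Therefore
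$$
(\deg v-1)\nabla\log p_v=\sum_{u\sim v}\big(\mathbb E[Y_{uv}|y_v]-k_{uv}y_v\big).
$$
Combine these two identities with $\nabla_vD=-\sum_{u\sim v}w_{uv}(y_u-y_v)$. ∎

**Lemma B.3 (Sum of the gradient terms).** *We have $\sum_{(u,v)}\mathbb E|a_{uv}|^2\le6\kappa^2R^2\Delta$, where the sum is over all arcs.*

*Proof.* Start with isolated vertices and insert the edges in any order. Inserting $e=uv$ merges two components, $A'_e\ni u$ and $A_e\ni v$. The chain rule gives $\mathrm{TC}(\Pi_{\mathcal V})=\sum_eI(X_{A'_e};X_{A_e})$.

Applying (3) to the product of the vertex marginals gives $\mathrm{TC}(\Pi_{\mathcal V})=\Delta+\sum_{uv\in\mathcal E}I(X_u;X_v)$. Each $I(X_u;X_v)$ is finite, because $\log p_e$ and $\log p_v$ grow at most quadratically. Also,
$$
I(X_{A'_e};X_{A_e})\ge I(X_u;X_v)+I(X_u;X_{A_e}|X_v).
$$
Hence, for any order of the edges and any choice of which endpoint is called $v$,
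$$
\sum_eI(X_u;X_{A_e}|X_v)\le\Delta.\tag{6}
$$

Root the tree. First consider arcs in which $u$ is the parent of $v$. Insert the edges in order of decreasing depth. Then $A_e$ is the whole subtree of $v$, so it contains $\mathcal S_{uv}$. By (4) and (6), these arcs contribute at most $2\kappa^2R^2\Delta$.

Now consider arcs in which $u$ is a child of $v$. Fix an order on the children of each vertex. Insert the edges in depth-first order, once from left to right and once from right to left. This gives components $A_e^1$ and $A_e^2$ of $v$, which together contain every vertex outside the subtree of $u$.

We can therefore write $Y_{uv}=Y^1+Y^2$, where $Y^j$ is a function of $X_{A_e^j}$, $|Y^j|\le r_j$ and $r_1+r_2\le\kappa R$. Put $I_j=I(X_u;X_{A_e^j}|X_v)$. Then (4) gives
$$
\mathbb E|a_{uv}|^2\le2\big(r_1\sqrt{I_1}+r_2\sqrt{I_2}\big)^2\le2\kappa^2R^2(I_1+I_2).
$$
By (6), these arcs contribute at most $4\kappa^2R^2\Delta$. ∎

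**Lemma B.4 (Change of measure on one edge).** *If $\|x\|,\|x'\|\le R$, then*
$$
\int\frac{q_e(\cdot|x)^2}{q_e(\cdot|x')}\le e^{8\beta}.
$$

*Proof.* For two Gaussian densities with common precision $P$ whose linear coefficients differ by $h$, the integral equals $\exp(h^\top P^{-1}h)$. If $e$ has one hidden endpoint $v$, the exponent is $\kappa_v|m_v(x-x')|^2\le4\beta$.

If both endpoints are hidden, (5) gives
$$
P=\begin{pmatrix}w_e+k_{vu}&-w_e\\-w_e&w_e+k_{uv}\end{pmatrix}\succeq\begin{pmatrix}k_{vu}&0\\0&k_{uv}\end{pmatrix},\qquad h=\begin{pmatrix}Y_{vu}(x-x')\\Y_{uv}(x-x')\end{pmatrix}.
$$
Thus $h^\top P^{-1}h=\sup_z(2h\cdot z-z^\top Pz)\le(k_{vu}+k_{uv})(2R)^2\le8\beta$. ∎

*Proof of Theorem 3.2.*

**Step 1: interpolation.** We have $\log(d\widehat\Pi/d\mathbb P^*_{\mathcal V})=G-\sum_if_i+\text{const}$. This is a sum of integrable functions, each depending on a single edge. Its expectation under $\Pi$ therefore equals its expectation under $\widehat\Pi$, which is $\Gamma$. Its expectation under $\mathbb P^*$ is nonpositive. Since $\pi$ and $\pi^*$ have the same marginals,
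$$
\Gamma\le\mathbb E_\Pi G-\mathbb E_{\mathbb P^*}G=\int\Psi_1\,d(\pi-\pi^*),\qquad \Psi_\theta(x):=\int G(x,z)\,q(z|\theta x)\,dz .
$$
No edge has two observed endpoints, so $\Psi_0$ is a sum of bounded functions of single coordinates $x_i$. Hence $\int\Psi_0\,d(\pi-\pi^*)=0$.

The density $q(\cdot|\theta x)$ is the translate of $q(\cdot|0)$ by $\theta m(x)$. Differentiating in $\theta$ and using Lemma B.2, we get
$$
\Gamma\le\int_0^1\sum_{(u,v)}\int\psi^\theta_{uv}\,d(\pi-\pi^*)\,d\theta,\qquad \psi_{uv}^\theta(x)=m_v(x)\cdot\int a_{uv}\,q_e(\cdot|\theta x).\tag{7}
$$
The last integral is over the hidden endpoints of $e=uv$. If $u$ is observed, its value is held at $x_u$.

**Step 2: one arc.** Lemma B.4 and the convexity of $t\mapsto1/t$ give $\int q_e(\cdot|\theta x)^2/p_e\le e^{8\beta}$. By Cauchy–Schwarz,
$$
|\psi^\theta_{uv}(x)|\le Re^{4\beta}\,\mathbb E\big[|a_{uv}|^2\,\big|\,X_{e\cap\mathcal S}=x_{e\cap\mathcal S}\big]^{1/2}.
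$$
Let $B=B(e)$ be the block containing $e$, and set $K_B=\mathrm{KL}(\pi_{B\cap\mathcal S}\|\pi^*_{B\cap\mathcal S})$. The function $\psi^\theta_{uv}$ depends only on $x_{B\cap\mathcal S}$.

The law of $X_{e\cap\mathcal S}$ is the same under $\pi$ and $\pi^*$. Given this variable, the KL divergence between the two conditional laws of $X_{B\cap\mathcal S}$ thus has mean $K_B$. Applying Pinsker's inequality conditionally, and then Cauchy–Schwarz, gives
$$
\Big|\int\psi^\theta_{uv}\,d(\pi-\pi^*)\Big|\le Re^{4\beta}\big(\mathbb E|a_{uv}|^2\big)^{1/2}\sqrt{2K_{B}}.\tag{8}
$$

**Step 3: summation.** Order the blocks so that each meets the union of its predecessors in one observed vertex $i_B$. For the first block, take any of its observed vertices. Under $\mathbb P^*$, a block depends on its predecessors only through $X_{i_B}$, whose law is the same under $\Pi$. The chain rule and convexity give
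$$
K\ge\sum_B\mathbb E\,\mathrm{KL}\big(\Pi_{B|i_B}\|\mathbb P^*_{B|i_B}\big)=\sum_B\mathrm{KL}(\Pi_B\|\mathbb P^*_B)\ge\sum_BK_B .
$$
A block has at most $2N$ arcs, so $\sum_{(u,v)}2K_{B(uv)}\le4NK$. Now (7), (8), Cauchy–Schwarz and Lemma B.3 yield
$$
\Gamma^2\le R^2e^{8\beta}\cdot6\kappa^2R^2\Delta\cdot4NK=24N\beta^2e^{8\beta}\,\Delta K .
$$
Finally, $\Gamma^2=(K-\Delta)^2\ge K^2-2K\Delta$. Hence $K\le(2+24N\beta^2e^{8\beta})\Delta$. ∎

### B.4 The entropy inequality for barycentres

*Proof of Theorem 3.5.* We show that $\Delta\ge e^{-3R^2/(2\sigma^2)}K$. This suffices, because Section B.5 uses nothing else about the value of $\gamma$.

Rescale so that $\sigma=1$, and put $Y=\sum_i\lambda_ix_i$. Given the leaves, the centre has law $\mathcal N(Y,I_d)$. Also $c=\frac12\sum_i\lambda_i|x_i|^2-\frac12|Y|^2$. With $h=d\pi/d\mu$, define
$$
h_z=e^{z\cdot Y-|Y|^2/2}h,\qquad A(z)=\int h_z\,d\mu,\qquad \pi_z=\frac{h_z\,\mu}{A(z)},\qquad F(z)=A(z)\,\mathrm{TC}(\pi_z).
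$$
The centre has density $A$ with respect to the standard Gaussian, and $\pi_z$ is the law of the leaves given that the centre is $z$. Therefore $\Delta=\mathbb EF(B_1)$, where $B$ is a standard Brownian motion.

**Step 1: the Laplacian of $F$.** Let $h_{z,i}$ be the $\mu_i$-density of the $i$-th marginal of $h_z\mu$. Then
$$
F(z)=\int h_z\log h_z\,d\mu-\sum_i\int h_{z,i}\log h_{z,i}\,d\mu_i+(\ell-1)A\log A .
$$
Since $|Y|\le R$ and $\log h\in L^1(\pi)$, the function $F$ is smooth, and it and its derivatives grow at most exponentially.

Apply $\operatorname{Lap}(f\log f)=(1+\log f)\operatorname{Lap}f+|\nabla f|^2/f$ to each term. Let $r$ be the density of $\pi_z$ with respect to the product of its marginals. For the rest of this step, moments refer to $\pi_z$ and $\operatorname{Var}$ is the trace of the covariance. We obtain
$$
\frac{\operatorname{Lap}F}{A}=\mathbb E\big[|Y|^2\log r\big]+\operatorname{Var}Y-\sum_i\operatorname{Var}\mathbb E[Y|X_i].\tag{9}
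$$
Set
$$
\bar X_i=X_i-\mathbb EX_i,\qquad \chi=\sum_{i\ne j}\lambda_i\lambda_j\,\mathbb E[\bar X_i\cdot\bar X_j],\qquad V_i=\sum_{j\ne i}\lambda_j\,\mathbb E[\bar X_j|X_i].
$$
The means of $|Y|^2$ under $\pi_z$ and under the product of its marginals differ by $\chi$. Since $r\log r\ge r-1$, the first term in (9) is at least $\chi$.

Next, $\mathbb E[Y|X_i]-\mathbb EY=\lambda_i\bar X_i+V_i$. Expanding the squares, the remaining terms in (9) sum to $-\chi-\sum_i\mathbb E|V_i|^2$. By Jensen's inequality and (4),
$$
\sum_i\mathbb E|V_i|^2\le2R^2\sum_j\lambda_j\sum_{i\ne j}I(X_i;X_j)\le2R^2\,\mathrm{TC}(\pi_z).
$$
The last step holds because $\mathrm{TC}(\pi_z)-\sum_{i\ne j}I(X_i;X_j)$ is the conditional total correlation given $X_j$, which is nonnegative.

Thus $\operatorname{Lap}F\ge-2R^2F$. By Itô's formula, $e^{R^2t}\,\mathbb EF(B_t)$ is nondecreasing in $t$. Hence $\Delta\ge e^{-R^2}F(0)$.

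**Step 2: comparison with $K$.** The function $\Phi(s,t)=s\log(s/t)-s+t$ is nonnegative and homogeneous of degree one. With $p=A(0)^{1-\ell}\prod_ih_{0,i}$, we have $F(0)=\int\Phi(h_0,p)\,d\mu$. Therefore
$$
e^{R^2/2}F(0)\ge\int\Phi\big(h,e^{|Y|^2/2}p\big)\,d\mu .
$$
By Proposition 2.1, $e^{|Y|^2/2}p\,\mu=e^g\pi^*$, where $g=\sum_ig_i(x_i)$ and $g_i\in L^1(\mu_i)$. The right side equals $K-\int g\,d\pi-1+\int e^g\,d\pi^*$. This is at least $K$, because $\int g\,d\pi=\int g\,d\pi^*$ and $e^g\ge1+g$. Together with Step 1, this gives $\Delta\ge e^{-3R^2/2}K$. ∎

### B.5 TreeIMF convergence

Write $\mathcal F^*(\pi)\ge0$ for the optimal value of $\mathcal F$ for the marginals of $\pi$. By (2),
$$
\log\frac{d\widehat\Pi}{d\mathbb P^*_{\mathcal V}}=c-\sum_if_i+\sum_{v\in\mathcal U}(\deg v-1)\log\frac{q_v}{p_v}-\sum_e\log\frac{q_e}{p_e}.
$$
Under second moments, every term is $\Pi$-integrable, since $p_e$ and $p_v$ are bounded densities with finite second moments. As in Section B.3, the left side is a sum of functions of single edges, so its $\Pi$-expectation is $\Gamma$. Thus $\Gamma(\pi)=\mathcal G(\pi)-\mathcal F^*(\pi)$, where
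$$
\mathcal G(\pi)=\int c\,d\pi+\sum_{v\in\mathcal U}(\deg v-1)\,I(X_v;X_{\mathcal S})-\sum_eI(X_{e\cap\mathcal U};X_{\mathcal S}\mid X_{e\cap\mathcal S}).\tag{10}
$$
We have $c(x)\le D(x,0)\le\frac12\Lambda\|x\|^2$ and $\sum_{v\in\mathcal U}(\deg v-1)\le|\mathcal E|$. Comparison with a centred Gaussian gives $I(X_v;X_{\mathcal S})\le\frac\kappa2\mathbb E|m_v(X_{\mathcal S})|^2$. Therefore
$$
\Gamma(\pi)\le\mathcal G(\pi)\le\tfrac12(\Lambda+|\mathcal E|\kappa)\int\|x\|^2\,d\pi.\tag{11}
$$

**Lemma B.5 (Truncation).** *If $K(\pi)<\infty$, then for every $R>0$, with $\gamma=\gamma(R)$,*
$$
\Gamma(\pi)\le(1-\gamma)K(\pi)+\gamma\,C_{\mathcal T}\,\tau(R).
$$

*Proof.* Let $\xi=\mathbf 1\{\|X_{\mathcal S}\|>R\}$ and $\epsilon=\mathbb E\xi$. Then
$$
\epsilon R^2\le\mathbb E\big[\|X_{\mathcal S}\|^2\xi\big]\le\tau(R).
$$
The case $\epsilon=0$ follows from Theorem 3.2, and the case $\epsilon=1$ from (11). Otherwise, let $\pi'$ and $\pi''$ be $\pi$ conditioned on $\xi=0$ and on $\xi=1$. We compare $\Delta$, $\mathcal G$ and $\mathcal F^*$ at $\pi$ and $\pi'$.

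*The term $\Delta$.* The event $\{\xi=0\}$ is a product set, so $\widehat\Pi(\cdot|\xi=0)$ is Markov along the tree. The chain rule and (3) give
$$
\Delta(\pi)\ge(1-\epsilon)\,\mathrm{KL}\big(\Pi'_{\mathcal V}\,\|\,\widehat\Pi(\cdot|\xi=0)\big)\ge(1-\epsilon)\Delta(\pi').
$$

*The term $\mathcal G$.* Since $\xi$ is a function of $X_{\mathcal S}$, conditioning on $\xi$ can only decrease the mutual informations that are subtracted in (10). It decreases $I(X_v;X_{\mathcal S})$ by exactly $I(X_v;\xi)$. By joint convexity of relative entropy,
$$
I(X_v;\xi)\le\epsilon\,\mathrm{KL}(\Pi''_v\|\Pi'_v)\le\frac{\epsilon\kappa}2\int(R+\|x\|)^2\,d\pi''\le2\kappa\,\tau(R).
$$
Using (11) for $\pi''$, we obtain
$$
\mathcal G(\pi)\le(1-\epsilon)\mathcal G(\pi')+\tfrac12(\Lambda+5|\mathcal E|\kappa)\,\tau(R).
$$

*The term $\mathcal F^*$.* Each $\pi'_i$ is within total variation distance $\epsilon$ of $\mu_i$. Draw a sample from $\pi^*$ and pass its coordinates independently through maximal coupling kernels from $\mu_i$ to $\pi'_i$. This does not increase the total correlation. The sample changes with probability at most $|\mathcal S|\epsilon$, and its new cost is always at most $\frac12\Lambda R^2$. Since $c\ge0$,
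$$
\mathcal F^*(\pi')\le\mathcal F^*(\pi)+\tfrac12|\mathcal S|\Lambda\,\tau(R).
$$

The last two displays and $\mathcal F^*\ge0$ give $\Gamma(\pi)\le(1-\epsilon)\Gamma(\pi')+C_{\mathcal T}\tau(R)$. Both $\Delta(\pi')$ and $\Gamma(\pi')$ are finite, so Theorem 3.2 applies to $\pi'$ and gives $\gamma\,\Gamma(\pi')\le(1-\gamma)\Delta(\pi')$. Hence
$$
\gamma\,\Gamma(\pi)\le(1-\gamma)\Delta(\pi)+\gamma\,C_{\mathcal T}\tau(R).
$$
Substituting $\Delta=K-\Gamma$ proves the lemma. ∎

*Proof of Theorem 3.3.* Part (a) follows from Lemma 3.1 and Theorem 3.2.

For (b), inequality (11) gives $\Gamma(\pi^0)\le C_{\mathcal T}\tau(0)$. For $n\ge1$, Lemmas 3.1 and B.5 give
$$
\Gamma(\pi^n)\le(1-\gamma)\,\Gamma(\pi^{n-1})+\gamma\,C_{\mathcal T}\tau(R).
$$
Iterating proves the bound. Letting $n\to\infty$ and then $R\to\infty$ proves convergence, so every fixed point equals $\mathbb P^*$. Conversely, $\mathbb P^*$ is fixed because $K_0=0$ implies $\Gamma(\pi^0)=0$. ∎

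*Proof of Corollary 3.4.* Fix $s\in(0,1)$ and take $R^2=s\log n/(8\kappa)$. Then $1/\gamma(R)=O(n^s\log^2n)$, so the first term in Theorem 3.3(b) decays faster than any power of $n$. In case 1, $\tau(R)\le|\mathcal S|MR^{2-p}$. In case 2, $\tau(R)=O(R^2e^{-aR^2})$, and we take $s$ close to one. ∎

### B.6 Lower bounds

Both examples rest on one observation: the iterates move away slowly from a Gibbs measure whose bridges are close to the reference bridges. Write $\mathbb E_x$ and $\operatorname{Var}_x$ for moments under $q(\cdot|x)$.

**Lemma B.6 (Slow escape).** *Let $\mathbb G$ be Gibbs with $\mathbb G_{\mathcal V}\propto e^{W(z)+\sum_i\phi_i(x_i)-D}\omega$, where $W=\sum_{v\in\mathcal U}W_v(z_v)$ is bounded. Suppose that*
$$
\log\mathbb E_xe^W-\mathbb E_xW\le\delta\qquad\text{for all }x\in\prod_i\operatorname{supp}\mu_i .
$$
*Then $\mathrm{KL}(\pi^n\|\mathbb G_{\mathcal S})\le\mathrm{KL}(\pi^0\|\mathbb G_{\mathcal S})+n\delta$.*

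*Proof.* Given $x$, the hidden values have density $e^Wq/\mathbb E_xe^W$ under $\mathbb G$. Data processing, Lemma B.1 and the chain rule give
$$
\mathrm{KL}(\pi^{n+1}\|\mathbb G_{\mathcal S})\le\mathrm{KL}(\Pi^n_{\mathcal V}\|\mathbb G_{\mathcal V})\le\mathrm{KL}(\pi^n\|\mathbb G_{\mathcal S})+\delta.\qquad∎
$$

*Proof of Theorem 4.1.*

**The example.** The hidden vertices form a complete binary tree of depth $k$, with $M=2^{k+1}-1$ vertices and edges of length one. Attach two observed leaves to each hidden vertex by edges of length $1/5$. One leaf is uniform on $\{\pm(1,0)\}$ and the other is uniform on $\{\pm(0,1)\}$. Then $N=3M-1$ and $R=1$.

Put $s=\sigma^{-2}$. The matrix $\Sigma^{-1}$ is $10sI$ plus $s$ times the Laplacian of the binary tree. Hence $\Sigma\preceq I/(10s)$ and $10s\le\kappa_v\le13s$. Choose $s$ so that $\kappa=\beta$. Throughout, $s$ exceeds a large absolute constant, and we set
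$$
\eta=2\sqrt s\,e^{-s/13}+\log\coth(s/64).
$$

The probability measure proportional to $e^{-c}\mu$ is invariant under $x\mapsto-x$. It therefore has the prescribed marginals and equals $\pi^*$. Define
$$
g(t)=\max\{-1,\min\{1,8t\}\},\qquad W(z)=\frac1M\sum_{v\in\mathcal U}g(z_v^1)\,g(z_v^2),\qquad \mathbb G\propto e^W\,\mathbb P^* .
$$
Since $W$ is even, $\pi^0:=\mathbb G_{\mathcal S}$ also has the prescribed marginals.

**The iterates move slowly.** Let $d_v\le3$ be the number of hidden neighbours of $v$. For $j=1,2$, the means satisfy
$$
(10+d_v)\,m_v^j=\pm5+\sum_{u\in\mathcal U,\;u\sim v}m_u^j .
$$
At a vertex maximising $|m_v^j|$, this gives $\max_v|m^j_v|\le\frac12$. Substituting back gives $|m_v^j|\ge(5-\frac32)/13>\frac14$ for all $v$.

Thus, given $x$, the density of $X_v^j$ on $[-\frac18,\frac18]$ is at most $\sqrt{13s/(2\pi)}\,e^{-10s/128}\le2\sqrt s\,e^{-s/13}$. Integrating over this interval,
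$$
\mathbb P_x\big(|X_v^j|<\tfrac18\big)\le\tfrac12\sqrt s\,e^{-s/13},\qquad \mathbb E_x\big[-\log|g(X_v^j)|\big]\le\tfrac12\sqrt s\,e^{-s/13}.\tag{12}
$$
The Gaussian Poincaré inequality now gives
$$
\operatorname{Var}_xW\le\frac{\mathbb E_x|\nabla W|^2}{10s}\le\frac1{10s}\cdot\frac{2M\cdot64}{M^2}\cdot\frac\eta4\le\frac\eta M .
$$
Since $|W-\mathbb E_xW|\le2$, we have $\log\mathbb E_xe^W-\mathbb E_xW\le\frac{e^2}2\operatorname{Var}_xW\le12\eta/N$. By Lemma B.6,
$$
\mathrm{KL}(\pi^n\|\pi^0)\le12n\eta/N.\tag{13}
$$

**The starting point is far from the solution.** Under $\mathbb P^*$, the two coordinate fields on $\mathcal U$ are independent copies of a field $Z$ with density proportional to
$$
\prod_{v\in\mathcal U}\cosh(5sz_v)\,e^{-5sz_v^2}\prod_{uv\in\mathcal E,\;u,v\in\mathcal U}e^{-s(z_u-z_v)^2/2}.
$$
Given the absolute values, the signs form a zero-field Ising model on a tree. The products of signs along the edges are then independent, with means $\tanh(s|Z_uZ_{u'}|)$. Hence
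$$
\mathbb E[g(Z_v)g(Z_{v'})]=\mathbb E\Big[|g(Z_v)g(Z_{v'})|\prod_{uu'\in\operatorname{path}(v,v')}\tanh\big(s|Z_uZ_{u'}|\big)\Big].
$$
By concavity, $\tanh(s|tt'|)\ge|g(t)g(t')|\tanh(s/64)$. A path has at most $2k$ edges. Jensen's inequality and (12) therefore bound the expectation below by $e^{-(2k+1)\eta}$. Since $\mathbb E_{\mathbb P^*}W=0$ and $N\ge2^{k+1}$,
$$
\operatorname{Var}_{\mathbb P^*}W=\frac1{M^2}\sum_{v,v'}\big(\mathbb E[g(Z_v)g(Z_{v'})]\big)^2\ge e^{-4(k+1)\eta}\ge N^{-6\eta}.
$$
As $|W|\le1$, the law of total variance gives, for large $s$,
$$
\operatorname{Var}_{\pi^*}\big(\mathbb E_xe^W\big)\ge e^{-2}N^{-6\eta}-3e^2\eta/N\ge\tfrac12e^{-2}N^{-6\eta}.
$$
So the density $h=d\pi^0/d\pi^*=\mathbb E_xe^W/\mathbb E_{\mathbb P^*}e^W$ satisfies $h\le e^2$ and $\operatorname{Var}_{\pi^*}h\ge\frac12e^{-4}N^{-6\eta}$.

**Conclusion.** Let $\mathsf H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Then $\mathsf H$ is a metric and $\mathsf H^2\le\mathrm{KL}$. Since $(1+e)^2<14$,
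$$
\mathsf H^2(\pi^0,\pi^*)\ge\tfrac1{14}\operatorname{Var}_{\pi^*}h\ge\tfrac1{14}K_0>0 .
$$
By (13), there is an absolute constant $c_1>0$ such that $\mathsf H(\pi^n,\pi^0)\le\frac12\mathsf H(\pi^0,\pi^*)$ whenever $n\le c_1N^{1-6\eta}/\eta$. For these $n$,
$$
K_n\ge\mathsf H^2(\pi^n,\pi^*)\ge\tfrac14\mathsf H^2(\pi^0,\pi^*)\ge K_0/56 .
$$
Finally, $s\ge\beta/13$, so $\eta$ decays exponentially in $\beta$. This gives the stated range of $n$. ∎

*Proof of Theorem 4.2.* Put $\rho^2=32\log n$. Choose $a_1,a_2\in\mathbb R^2$ of length $\rho$ with $a_1\cdot a_2=2\log n$, and let $A=\{(a_1,a_2)\}$. On the support of $\mu$, we have $x_1\cdot x_2=2\log n\cdot\mathbf 1_A$. Also $c(x)=\frac12|x_1-x_2|^2$, and the hidden midpoint has law $\mathcal N(\frac{x_1+x_2}2,\frac14I_2)$.

Let $W=-2\log n$ on the open ball of radius $\rho/4$ about $(a_1+a_2)/2$, and $W=0$ elsewhere. Take the Gibbs measure
$$
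\mathbb G_{\mathcal V}\propto e^{W(z)+x_1\cdot x_2}\,q(z|x)\,\omega .
$$
The other three possible means are at distance at least $\rho/2$ from $(a_1+a_2)/2$. So $W+x_1\cdot x_2=0$ unless the midpoint is at least $\rho/4$ from its mean, which has probability $e^{-\rho^2/8}=n^{-4}$. In all cases $|W+x_1\cdot x_2|\le2\log n$. Hence
$$
\big|\mathbb E_xe^{W+x_1\cdot x_2}-1\big|\le n^{-2},\qquad\big|\mathbb E_xW+x_1\cdot x_2\big|\le n^{-2}.
$$
It follows that $\mathrm{KL}(\mu\|\mathbb G_{\mathcal S})\le3n^{-2}$, and Lemma B.6 applies with $\delta=2n^{-2}$. Therefore $\mathrm{KL}(\pi^n\|\mathbb G_{\mathcal S})\le5/n$. Two applications of Pinsker's inequality give, for large $n$,
$$
\pi^n(A)\le\epsilon^2+3n^{-1/2}\le\epsilon/2 .
$$

For any coupling, $\mathcal F(\pi)=\text{const}-2\pi(A)\log n+\mathrm{KL}(\pi\|\mu)$. The coupling $\tilde\pi$ with $\tilde\pi(A)=\epsilon$ has $\mathrm{KL}(\tilde\pi\|\mu)\le\epsilon\log(e/\epsilon)\le\epsilon(1+\frac13\log n)$. By Proposition 2.1,
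$$
K_n\ge\mathcal F(\pi^n)-\mathcal F(\tilde\pi)\ge\epsilon\log n-\epsilon\big(1+\tfrac13\log n\big)\ge\tfrac12\epsilon\log n
$$
for large $n$. Finally, $\tau(5\sqrt{\log n})=2\epsilon\rho^2=64\epsilon\log n$. ∎
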